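# Weight Divergence in Federated Learning with Non-IID Data, Uniformly in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains one model on data that remain with many clients. When their label distributions differ, federated averaging (FedAvg) drifts away from centralized training. Zhao et al. bounded this weight divergence by a quantity that is linear in the earth mover's distance (EMD) between label distributions and exponential in the number of rounds. We first determine the worst case under their hypotheses up to a factor $4e$. We then show that the exponential growth disappears for a generic smooth, confining, nonconvex loss and a random initialization. With EMD $\delta$, a small step size $\eta$ and $T$ local steps, the expected divergence after any number of rounds is
$$O\Big(\min\Big\{\delta,\ \delta^2\,\frac{(1+\eta\mu)^{T-1}-1}{\mu}\Big\}\Big),$$
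where $\mu$ is the strongest negative curvature at a saddle point. One fixed example matches this bound in $\delta$, $\eta$ and $T$ simultaneously. Two further examples show that neither genericity condition can be dropped.

## 1 Introduction

Data gathered by phones and other devices often cannot be pooled. FedAvg [2] therefore lets each client take several gradient steps and averages the resulting models. Zhao et al. [1] observed that skewed labels can greatly reduce its accuracy. They explained this through the distance between federated and centralized weights started from the same point. Their main result, Proposition 3.1, bounds that distance without assuming convexity, but the bound grows exponentially with training time.

Much later work concerns optimization error. Khaled et al. [3], Glasgow et al. [5] and Patel et al. [6] proved increasingly precise rates for convex losses. Nonconvex analyses, such as that of Karimireddy et al. [4], bound gradient norms and do not say which minimum is reached. Patel et al. [7], Mangold et al. [8] and Wang [9] studied the displacement of the limit point under strong convexity. In that setting it is known that first-order heterogeneity terms cancel on averaging, and we use the same cancellation. For nonconvex trajectories, the closest result we know is due to Lucchetti and Völp [10], who sharpened the drift bound for a single round.

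Our methods come from dynamical systems. Orvieto and Lucchi [11] used shadowing to avoid exponential error growth, at the cost of changing the initial point. Elkabetz and Cohen [12] controlled discretization error by the negative curvature accumulated along a trajectory, and our amplification factor follows their idea. Chen et al. [13] studied the stability of basins of attraction, and Lee et al. [14] proved that gradient descent almost surely avoids strict saddles. Wisniewski [15] bounded the rate at which Morse–Smale orbits approach sinks in terms of unstable Jacobians, in the spirit of the volume lemma of Bowen and Ruelle [16]. We need a related estimate with no loss in the exponent, weighted by the amplification of errors and uniform in the step size.

In Section 2 we settle the worst case under the hypotheses of [1], which shows that further progress needs additional assumptions. Section 3 gives the main theorem and matching lower bounds. To our knowledge, it is the first weight divergence bound that is uniform in the number of rounds and covers generic losses with saddles and several minima. It also allows arbitrarily many local steps. Section 4 applies it to data sharing. The proofs are in the Appendix.

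## 2 FedAvg on Non-IID Data in the Worst Case

### 2.1 Setup

As in [1], gradients are exact and all clients participate. Class $i$ has a loss $\ell_i:\mathbb R^d\to\mathbb R$, such as its expected cross-entropy plus a regularizer. Client $k\in[K]$ holds a fraction $q_k$ of the data and has label distribution $p^{(k)}$. Put
$$p=\sum_kq_kp^{(k)},\qquad \ell=\sum_ip_i\ell_i,\qquad \ell^{(k)}=\sum_ip_i^{(k)}\ell_i,\qquad \delta_k=\|p^{(k)}-p\|_1\le2.$$
The number $\delta_k$ is the EMD of [1]. With powers denoting composition, define
$$\Phi=I-\eta\nabla\ell,\qquad \Phi_k=I-\eta\nabla\ell^{(k)},\qquad \Psi=\sum_kq_k\Phi_k^T.$$
The centralized weights are $x_t=\Phi^t(w_0)$ and the federated weights are $w_m=\Psi^m(w_0)$. The weight divergence is
$$D_m=\|w_m-x_{mT}\|.$$

Suppose $\nabla\ell_i$ is $\lambda_i$-Lipschitz. Write $a_k=1+\eta\sum_ip_i^{(k)}\lambda_i$ and $g_{\max}=\max_i\|\nabla\ell_i\|$. After correcting a misprinted index, the bound of [1] reads
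$$D_m\le\sum_kq_k\Big[a_k^TD_{m-1}+\eta\delta_k\sum_{j=1}^{T-1}a_k^j\,g_{\max}(x_{mT-1-j})\Big].\tag{1}$$

All our examples use the *symmetric partition*. It has two classes $\pm$ and two equally large clients with label distributions $(\frac{1+\delta}2,\frac{1-\delta}2)$ and $(\frac{1-\delta}2,\frac{1+\delta}2)$, where $0<\delta\le1$. Both clients have EMD $\delta$.

### 2.2 Results

**Proposition 2.1.** *Inequality (1) remains true with $a_k^j-1$ in place of $a_k^j$ in the inner sum. In particular, if $\lambda_i\le\lambda$, $\delta_k\le\delta$ and $g_{\max}(x_t)\le G$, then with $a=1+\eta\lambda$,*
$$D_m\le\frac{G\delta}{\lambda}\,(a^T-1-T\eta\lambda)\sum_{j=0}^{m-1}a^{jT}.\tag{2}$$
*For $\eta\lambda\le1$ and $\delta\le1$, there is an instance on which $D_m$ is at least $1/(4e)$ times the right side, for all $m$ and $T$.*

The upper bound for one round is essentially that of [10, Section 5.2]. The lower bound shows that Lipschitz gradients alone can remove neither the exponential growth nor the linear dependence on EMD.

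## 3 Weight Divergence from a Random Initialization

### 3.1 Mathematical statement

Let $W$ be a closed ball centered at the origin. Let $w_0$ have a bounded density on $W$. We use three hypotheses.

- **(H1)** Each $\nabla\ell_i$ is Lipschitz on $W$ and satisfies $\langle\nabla\ell_i(w),w\rangle>0$ on $\partial W$. The population loss $\ell$ is $C^3$ near $W$.
- **(H2)** The Hessian of $\ell$ is invertible at every critical point in $W$.
- **(H3)** For the gradient flow of $\ell$, the stable and unstable manifolds of these critical points intersect transversally.

For example, (H1) holds on a large ball for a one-hidden-layer tanh network with bounded inputs, cross-entropy and weight decay. Hypotheses (H2) and (H3) are the Morse–Smale conditions. They concern only the population loss, and they hold after a suitable arbitrarily small perturbation of it [17, 19].

We call every critical point other than a local minimum a *saddle*. Let $\mu$ be the largest value of $-\lambda_{\min}(\nabla^2\ell(z))$ over saddles $z$, with $\mu=0$ if there are none. Define
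$$\Theta=\eta\sum_{j=0}^{T-2}(1+\eta\mu)^j,\qquad \varepsilon(h)=\sum_kq_k\min\{\delta_k,\ h\delta_k^2\}.$$

**Theorem 3.1.** *Assume (H1) and (H2). There are $C,\eta_0,\alpha>0$, depending only on the class losses, $p$, $W$ and the bound on the density, with the following property. For each $\eta\le\eta_0$ there is an amplification factor $A=A(w_0)\in[1,\infty]$, determined by the centralized run alone, such that the following hold for every $T$, every $K$ and every partition of $p$ among the clients.*

*(a) For all $R>0$ we have $\Pr(A>R)\le CR^{-\alpha}$. For every $w_0\in W$ with $A<\infty$,*
$$\sup_{m\ge0}D_m\le C\,A\;\varepsilon(\min\{\Theta,A\}).$$

*(b) If (H3) also holds, then $\Pr(A>R)\le C/R$ for all $R>0$, and*
$$\boxed{\ \sup_{m\ge0}\mathbb E D_m\le C\sum_kq_k\min\{\delta_k,\ \Theta\delta_k^2\}.\ }\tag{3}$$

**Remark 3.2.** The number of rounds does not appear. Under (H1)–(H3) we also get $\Pr(\sup_mD_m>r)\le C\varepsilon(\Theta)/r$ for every $r>0$. In particular, the two runs settle near different minima with probability $O(\varepsilon(\Theta))$.

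**Remark 3.3.** For $\eta T\le1$, bound (3) is $O(\eta(T-1)\sum_kq_k\delta_k^2)$, which is quadratic in EMD. For a common small EMD $\delta$, it becomes linear near $\eta T=\mu^{-1}\log(1/\delta)$ and then stops growing. The linear regime is caused by rare initializations. Indeed, under (H1)–(H3), with probability at least $1-\beta$,
$$D_m\le C\beta^{-2}\sum_kq_k\delta_k^2$$
simultaneously for all $m$, all $T$ and all partitions.

**Remark 3.4.** The constants in (b) come from compactness. They are not explicit and may depend badly on the dimension and the landscape. The theorem identifies the dependence on the training schedule and the label skew for a fixed learning problem.

### 3.2 Validation by lower bounds

**Proposition 3.5.** *Use the symmetric partition, let $w_0$ be uniform on $W$, and let $\eta$ be sufficiently small. Each of the following holds for suitable polynomial class losses.*

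*(i) The theorem is sharp. Hypotheses (H1)–(H3) hold, and for all $T\ge2$ and $\delta\le10^{-3}$,*
$$\Pr\big(\liminf_mD_m\ge\tfrac12\big)\ge c\min\{\delta,\Theta\delta^2\},$$
*where $c>0$ is an absolute constant.*

*(ii) Transversality cannot be dropped. Given any $\alpha>0$, hypotheses (H1) and (H2) hold, and for $T=2$ we have $\liminf_m\mathbb ED_m\ge c\,\delta^\alpha$, with $c>0$ independent of $\delta$.*

*(iii) Nondegeneracy cannot be dropped. Hypothesis (H1) holds, and for $T=2$ we have $\liminf_m\mathbb ED_m\ge1/12$ for every $\delta\in(0,1]$.*

By Fatou's lemma, (i) matches (3) in both regimes and across the transition between them. It also shows that the tail $1/R$ is optimal. Finally, it shows that no bound vanishing with $\delta$ can be uniform in both $m$ and $w_0$.

## 4 Consequences for Data Sharing

The remedy proposed in [1] has two parts: shared data and a warm-up model. Theorem 3.1 separates their effects.

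Suppose each client replaces $p^{(k)}$ by $(1-\theta)p^{(k)}+\theta p$. This leaves $\ell$, $A$ and all constants unchanged, and it multiplies each $\delta_k$ by $1-\theta$. A warm-up acts on $A$ instead. By its definition in Appendix A.2, $A=1$ within a fixed distance $\rho$ of any local minimum. The theorem therefore gives the following.

**Corollary 4.1.** *With this sharing rule and $\eta\le\eta_0$, under (H1)–(H3),*
$$\sup_m\mathbb ED_m\le C\,\Theta\,(1-\theta)^2\sum_kq_k\delta_k^2.$$
*Under (H1) and (H2), every $w_0$ within distance $\rho$ of a local minimum satisfies*
$$\sup_mD_m\le C\min\{\Theta,1\}\,(1-\theta)^2\sum_kq_k\delta_k^2.$$

## 5 Conclusion

Exponential growth of the weight divergence is unavoidable in the worst case. On a fixed Morse–Smale landscape, however, only an $O(1/R)$ fraction of initializations amplify errors by more than $R$. This yields a bound that holds for all time and has the optimal dependence on EMD, step size and number of local steps. Explicit constants, minibatch noise and manifolds of minima are not treated here.

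## References

[1] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, V. Chandra. Federated learning with non-IID data. arXiv:1806.00582.

[2] H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] A. Khaled, K. Mishchenko, P. Richtárik. First analysis of local GD on heterogeneous data. arXiv:1909.04715.

[4] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[5] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. arXiv:2111.03741.

[6] K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[7] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667.

[8] P. Mangold et al. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389.

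[9] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.

[10] F. Lucchetti, M. Völp. CovFedAvg: Local low-loss curves and federated model selection. arXiv:2610.39902.

[11] A. Orvieto, A. Lucchi. Shadowing properties of optimization algorithms. arXiv:1911.05206.

[12] O. Elkabetz, N. Cohen. Continuous vs. discrete optimization of deep neural networks. NeurIPS, 2021.

[13] Y.-C. Chen, C. R. Genovese, L. Wasserman. Statistical inference using the Morse–Smale complex. arXiv:1506.08826.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[15] H. S. Wisniewski. Rate of approach to minima and sinks—the Morse–Smale case. Trans. Amer. Math. Soc. 284 (1984), 567–581.

[16] R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. Invent. Math. 29 (1975), 181–202.

[17] S. Smale. On gradient dynamical systems. Ann. of Math. 74 (1961), 199–206.

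[18] J. Palis, W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

[19] A. Banyaga, D. Hurtubise. *Lectures on Morse Homology*. Kluwer, 2004.

## A Appendix

Throughout, $\Delta_k=\nabla\ell^{(k)}-\nabla\ell$. Thus $\sum_kq_k\Delta_k=0$ and $\|\Delta_k\|\le\delta_kg_{\max}$.

### A.1 Proof of Proposition 2.1

In round $m$, let $u_t$ be the iterate of client $k$ minus $x_t$. Then
$$u_{t+1}=u_t-\eta\Delta_k(x_t)+\zeta_t,\qquad\|\zeta_t\|\le(a_k-1)\|u_t\|.$$
Put $g_t=\eta\delta_kg_{\max}(x_t)$, $U_{(m-1)T}=D_{m-1}$ and $U_{t+1}=a_kU_t+g_t$. Then $\|u_t\|\le U_t$. Summing over the round,
$$\sum_t\|\zeta_t\|\le\sum_t(U_{t+1}-U_t-g_t)=(a_k^T-1)D_{m-1}+\sum_{j=1}^{T-1}(a_k^j-1)g_{mT-1-j}.$$
The terms $\Delta_k(x_t)$ cancel when we average over clients. This proves the improved recursion, and iterating it gives (2).

For the lower bound, take the symmetric partition, $\ell_\pm'(w)=-\lambda|w|\mp G$ and $w_0=0$. Then $x_t=0$, and the client maps are $\Phi_\pm(w)=w+\eta\lambda|w|\pm\eta G\delta$. They satisfy
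$$\Phi_\pm(w)\ge aw\pm\eta G\delta,\qquad \Phi_-(w)\ge(1-\eta\lambda)w-\eta G\delta.$$
These affine minorants are nondecreasing, so they can be iterated. Put $\kappa=a^T$ and $E=(G\delta/\lambda)(a^T-1-T\eta\lambda)$. Using $(1-\eta\lambda)^T\ge1-T\eta\lambda$, we obtain
$$\Psi(w)\ge\max\{\kappa w,\ w+E/2\}\qquad(w\ge0).$$
Hence $D_m\ge jE\kappa^{m-j}/2$ for $1\le j\le m$. Choose $j=\min\{m,\lfloor\kappa/(\kappa-1)\rfloor\}$. Then $\kappa^{j-1}\le e$ and $\sum_{i<m}\kappa^i\le2j\kappa^{m-1}$, which proves the claim. ∎

### A.2 Proof of Theorem 3.1

#### Notation and standard facts

The constants $c,C>0$ may change between lines and depend only on the data listed in the theorem. Since $D_m=0$ for $T=1$, assume $T\ge2$.

On $W$, let $G$ bound the class gradients, let $\lambda$ bound their Lipschitz constants, and let $M>0$ be a Lipschitz constant of $\nabla^2\ell$. Then $\Delta_k$ is $\lambda\delta_k$-Lipschitz.

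There are finitely many critical points, all interior to $W$. Let $4\gamma$ be the smallest modulus of a Hessian eigenvalue at any of them. Choose $\rho\le\gamma/M$ so that the closed balls $\mathcal B_z$ of radius $\rho$ around the critical points are disjoint and lie in $W$. Let $\mathcal M$ be the union of the balls around local minima.

Take $\eta_0\le\min\{1/2,1/(2\lambda),\rho/(4G)\}$. We shall decrease it finitely many times. On $\mathcal M$ we have $\nabla^2\ell\succeq3\gamma I$, so $\Phi$ contracts each ball of $\mathcal M$ into itself.

For small $\eta_0$, each map $I-\eta\nabla\ell_i$ preserves $W$. Near $\partial W$ it decreases the norm by (H1), and elsewhere the step is too short to leave $W$. By convexity, all centralized, local and averaged iterates stay in $W$.

Define
$$b(w)=\begin{cases}-\gamma,&w\in\mathcal M,\\ \max\{\gamma,-\lambda_{\min}(\nabla^2\ell(w))\},&w\notin\mathcal M,\end{cases}$$
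and, as functions of $w_0$,
$$A_t=\prod_{i<t}(1+\eta b(x_i)),\qquad \bar A_t=\max_{i\le t}A_i,\qquad A=\bar A_\infty=\sup_tA_t.$$
Let $\tau$ be the first $t$ with $x_t\in\mathcal M$. The sequence $A_t$ increases geometrically until $\tau$ and decreases geometrically afterwards. In particular, $A<\infty$ exactly when $\tau<\infty$. Put $N=\lceil1/\eta\rceil$, so that $1\le\eta N\le2$.

Modify $\ell$ outside a neighborhood of $W$ to make it $C^3$ with compact support. Let $\varphi_s$ be the flow of $-\nabla\ell$. Every $x\in W$ flows to a critical point $z$. Let $S(x)$ be the tangent space at $x$ to the stable manifold of $z$. Let $E_z$ be the negative eigenspace of $\nabla^2\ell(z)$.

We use three standard facts. The first is the convergence of Euler's method for the flow and its variational equation. The others follow from the stable manifold theorem and the inclination lemma [18, Chapter 2].

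- **(F1)** If $\eta\to0$ and $n\eta\to s$, where $n\in\mathbb Z$, then $\Phi^n\to\varphi_s$ uniformly together with first derivatives.
- **(F2)** If $x$ lies on an unstable manifold, the tangent space there is $U(x)=\{v:D\varphi_{-j}(x)v\to0\text{ as }j\to\infty\}$.
- **(F3)** If $x$ flows to $z$ and $V\oplus S(x)=\mathbb R^d$, then $D\varphi_j(x)V\to E_z$ as $j\to\infty$.

Hypothesis (H3) says that $U(x)+S(x)=\mathbb R^d$ along unstable manifolds.

#### Passage near saddles

For a saddle $z$, let $H=\nabla^2\ell(z)$, $\nu=\dim E_z$ and $\mu_z=-\lambda_{\min}(H)$. Let $P$ be the orthogonal projection onto $E_z$, and put
$$Q=I-P,\qquad \mathcal K=\{v:\|Qv\|\le\|Pv\|\},\qquad J_z=\det\big((I-\eta H)|_{E_z}\big).$$
A *cone set* is a Borel set whose pairwise differences lie in $\mathcal K$. We write $\mathcal H^\nu$ for $\nu$-dimensional Hausdorff measure.

**Lemma A.1.** *Consider orbits of $\Phi$ that stay in $\mathcal B_z$ at times $0,\dots,n$.*

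1. *If the difference $v_t$ of two such orbits starts in $\mathcal K$, it remains there, and $\|v_t\|\le2e^{-\gamma\eta(n-t)}\|v_n\|$.*
2. *Each such orbit satisfies $A_t\le C(1+\eta\mu_z)^t$ for $t\le n$.*
3. *A cone set $\Gamma$ of initial points of such orbits satisfies $\mathcal H^\nu(\Gamma)\le CJ_z^{-n}\mathcal H^\nu(\Phi^n\Gamma)$ and $\mathcal H^\nu(\Phi^n\Gamma)\le C$.*

*Proof.* Put $|v|=\max\{\|Pv\|,\|Qv\|\}$, so that $|v|\le\|v\|\le2|v|$. We have $v_{t+1}=(I-\eta H)v_t+\zeta_t$ with $\|\zeta_t\|\le\eta M\rho\|v_t\|\le2\gamma\eta|v_t|$. Therefore
$$\|Qv_{t+1}\|\le(1-2\gamma\eta)|v_t|\ \text{ always},\qquad \|Pv_{t+1}\|\ge(1+2\gamma\eta)|v_t|\ \text{ if }v_t\in\mathcal K.$$
This proves 1.

Now take $v_t=x_t-z$. Either $v_t\in\mathcal K$ and 1 applies from time $t$, or none of $v_0,\dots,v_t$ lies in $\mathcal K$ and $|v_t|\le e^{-\gamma\eta t}\rho$. In both cases
$$\|x_t-z\|\le r_t:=\rho\min\{1,\ 2e^{-\gamma\eta t}+2e^{-\gamma\eta(n-t)}\},\qquad \eta\sum_{t\le n}r_t\le C.$$
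Since $b(x_t)\le\mu_z+Mr_t$, assertion 2 follows.

For 3, put $L=(I-\eta H)|_{E_z}$, so $\|L^{-1}\|\le1$. For two orbits starting in $\Gamma$ we now have $\|\zeta_t\|\le\eta Mr_t\|v_t\|$. Hence
$$\|L^{-1}Pv_{t+1}\|\ge(1-2\eta Mr_t)\|Pv_t\|.$$
It follows that
$$\mathcal H^\nu(P\Phi^{t+1}\Gamma)\ge J_z(1-2\eta Mr_t)^\nu\,\mathcal H^\nu(P\Phi^t\Gamma).$$
The product of the factors $(1-2\eta Mr_t)^\nu$ is at least $c$. On cone sets, $P$ is injective with a $2$-Lipschitz inverse. Both claims follow. ∎

**Lemma A.2.** *For all $s$ we have $\bar A_{s+T}/\bar A_s\le C(1+\eta\mu)^T$. Moreover, $\Pr(A>R)\le CR^{-\alpha}$ for some $\alpha>0$.*

*Proof.* Each step decreases $\ell$ by at least $\frac\eta2\|\nabla\ell(x_t)\|^2$. So at most $C/\eta$ iterates lie outside the balls of radius $\rho/2$ around critical points. A finite maximal stay in $\mathcal B_z$ that meets the smaller ball contains at least $\rho/(4G\eta)$ such iterates. Hence there are at most $C$ such stays.

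Consequently, the times $t<\tau$ split into at most $C$ intervals. Each is either spent in one saddle ball or has length at most $C/\eta$. Lemma A.1(2) and $b\le\lambda$ give the first claim.

Let $S_n$ be the set of points whose orbits stay in one saddle ball at times $0,\dots,n$. Slice each ball by translates of $E_z$. Lemma A.1(3) and Fubini's theorem give $\operatorname{vol}(S_n)\le Ce^{-\gamma\eta n}$. On $W$, the map $\Phi$ is injective and $\det D\Phi\ge e^{-2\lambda d\eta}$. Thus
$$\Pr(x_t\in S_n)\le Ce^{2\lambda d\eta t-\gamma\eta n}.$$

By the splitting above, at most a constant number $i_0$ of the blocks $[jN,(j+1)N]$ before $\tau$ fail to be spent in one saddle ball. Choose an integer $q$ with $\gamma(q-1)\ge2\lambda d+1$. Let $j\ge1$ and suppose $\tau>q^{i_0+1}jN$. Then one of the intervals $[q^ijN,q^{i+1}jN]$, $0\le i\le i_0$, is spent in one saddle ball. The last display gives
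$$\Pr(\tau>q^{i_0+1}jN)\le Ce^{-j}.$$
Since $A\le e^{\lambda\eta\tau}$, the second claim follows. ∎

#### Amplification under transversality

**Lemma A.3.** *Under (H3), $\Pr(A>R)\le C/R$ for all $R>0$, and $\sup_t\mathbb EA_t\le C$.*

*Proof.* For Borel $\Gamma\subset W$, define the countably subadditive quantity
$$\mathcal N_\nu(\Gamma)=\sup_{R>0}R\,\mathcal H^\nu(\Gamma\cap\{A>R\})+\sup_t\int_\Gamma A_t\,d\mathcal H^\nu.$$
It suffices to show $\mathcal N_d(W)\le C$.

Suppose $\bar A_n\le a$ on $\Gamma$, and $\mathcal H^\nu(E)\le a'\mathcal H^\nu(\Phi^nE)$ for all Borel $E\subset\Gamma$. On $\Gamma$ we then have $A_t\le a\,A_{(t-n)_+}\circ\Phi^n$ and $A\le a\,A\circ\Phi^n$. Therefore
$$\mathcal N_\nu(\Gamma)\le aa'\,\mathcal N_\nu(\Phi^n\Gamma).\tag{4}$$

For a subspace $V$ and $0<\kappa\le1/2$, call a Borel set *$(V,\kappa)$-flat* if
$$\operatorname{dist}(y-y',V)\le\kappa\|y-y'\|$$
for all its points $y,y'$. Call a pair $(x,V)$ *good* if there are a neighborhood $O$ of $x$ and constants $\kappa,C$ with the following property: for all sufficiently small $\eta$, every $(V,\kappa)$-flat $\Gamma\subset O\cap W$ has $\mathcal N_{\dim V}(\Gamma)\le C$. Goodness is an open condition on $(x,V)$.

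*Step 1: if $(x,V_0)$ is good and $V\supset V_0$, then $(x,V)$ is good.* Write $V=V_0\oplus V_1$ orthogonally. Slice a $(V,\kappa)$-flat set by fixing its projection onto $V_1$. Each slice is $(V_0,\kappa)$-flat. Projection onto $V$ has a $2$-Lipschitz inverse on the whole set, and the slice parameter ranges over a bounded set. Apply Fubini's theorem in $V$, separately for each $R$ and each $t$.

*Step 2: if $(\varphi_j(x),D\varphi_j(x)V)$ is good for an integer $j\ge0$, then so is $(x,V)$.* By (F1),
$$\Phi^{jN}y-\Phi^{jN}y'=D\varphi_j(x)(y-y')+o(\|y-y'\|)$$
as $y,y'\to x$ and $\eta\to0$. Thus sufficiently small and flat sets near $x$ are mapped, with uniform bi-Lipschitz constants, to sets covered by the hypothesis. Since $\bar A_{jN}\le e^{2\lambda j}$, inequality (4) applies.

By (F3), openness and these two steps, we obtain:

> (∗) If $(z,E_z)$ is good, $x$ flows to $z$, and $V+S(x)=\mathbb R^d$, then $(x,V)$ is good.

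Indeed, apply (F3) and Step 2 to a complement $V_0\subset V$ of $S(x)$, and then use Step 1.

We now show that $(z,E_z)$ is good for every critical point $z$, by induction on $\ell(z)$. At a minimum, $E_z=\{0\}$, flat sets have at most one point, and $A_t\le1$ on $\mathcal B_z$. So let $z$ be a saddle, with $\nu=\dim E_z$.

*Step 3: the shape of sets leaving the saddle.* Let $\Gamma\subset\mathcal B_z$ be a cone set. Let $\Gamma_j$ consist of its points whose orbits stay in $\mathcal B_z$ through time $jN$, but not through time $(j+1)N$. By Lemma A.1(3), these sets cover $\Gamma$ up to an $\mathcal H^\nu$-null set. Put $\Gamma_j'=\Phi^{jN}\Gamma_j$. Its points are at distance at least $\rho e^{-2\lambda}$ from $z$.

The set
$$Y=\{y:\ \|y-z\|\ge\rho e^{-2\lambda},\ \varphi_{-s}(y)\in\mathcal B_z\text{ for all }s\ge0\}$$
is compact and lies on the unstable manifold of $z$. Each $y\in Y$ flows to a critical point of smaller loss. By (H3), the induction hypothesis and (∗), the pair $(y,U(y))$ is good.

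We claim that the following hold uniformly in $\Gamma$.

- Any neighborhood of $Y$ contains $\Gamma_j'$ for all large $j$ and small $\eta$.
- For each $y\in Y$ and $\kappa\in(0,1/2]$, some neighborhood $O$ of $y$ makes $\Gamma_j'\cap O$ $(U(y),\kappa)$-flat for all large $j$ and small $\eta$.

For the first claim, (F1) shows that any limit of points of such sets $\Gamma_j'$, with $j\to\infty$ and $\eta\to0$, belongs to $Y$.

Suppose the second claim fails. Then there are pairs of points in such sets, both tending to $y$, whose normalized differences tend to a unit vector $v\notin U(y)$. Fix $i$ and apply Lemma A.1(1) to the last $iN$ steps of the two orbits. Passing to the limit with (F1) gives
$$\|D\varphi_{-i}(y)v\|\le2e^{-\gamma i}.$$
This holds for all $i$, contradicting (F2).

Choose these neighborhoods small enough for the goodness of $(y,U(y))$ to apply, and cover $Y$ by finitely many of them. We obtain $j_0$ such that, for all small $\eta$,
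$$\mathcal N_\nu(\Gamma_j')\le C\qquad(j\ge j_0).\tag{5}$$

*Step 4: summation over exit times.* Let $\Gamma$ be $(E_z,1/2)$-flat and lie within distance $\rho e^{-2\lambda j_0}$ of $z$. It is a cone set, and $\Gamma_j$ is empty for $j<j_0$.

If $\nu\ge2$, then $J_z\ge(1+\eta\mu_z)(1+4\gamma\eta)$. Lemma A.1, (4) and (5) give
$$\mathcal N_\nu(\Gamma_j)\le C\Big(\frac{1+\eta\mu_z}{J_z}\Big)^{jN}\le Ce^{-\gamma j}.$$
This is summable over $j$.

If $\nu=1$, then for $y\in Y$ the line $U(y)$ is spanned by $\nabla\ell(y)$, which also lies in $S(y)$. So (H3) forces $S(y)=\mathbb R^d$, and $y$ flows to a minimum. By compactness, (F1) and the invariance of $\mathcal M$, there is $j_1$ such that $\Phi^{j_1N}$ maps a fixed neighborhood of $Y$ into $\mathcal M$ for all small $\eta$. After increasing $j_0$, we have $jN<\tau\le(j+j_1)N$ on $\Gamma_j$.

Put $\Lambda=(1+\eta\mu_z)^N=J_z^N\ge e^\gamma$. Lemma A.1 gives $\mathcal H^1(\Gamma_j)\le C\Lambda^{-j}$. Together with the decay of $A_t$ after $\tau$, it also gives
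$$A_t\le C\Lambda^je^{-\gamma|t/N-j|}\quad\text{on }\Gamma_j,\text{ for all }t.$$
Consequently,
$$\mathcal H^1(\Gamma\cap\{A>R\})\le\sum_{j:\,C\Lambda^j>R}C\Lambda^{-j}\le\frac CR,\qquad \int_\Gamma A_t\,d\mathcal H^1\le C\sum_je^{-\gamma|t/N-j|}\le C.$$
This completes the induction.

By (∗), the pair $(x,\mathbb R^d)$ is good for every $x\in W$. Every Borel set is $(\mathbb R^d,\kappa)$-flat. A finite cover of $W$ therefore gives $\mathcal N_d(W)\le C$. ∎

#### Comparing the two runs

Fix $w_0$ with $\tau<\infty$. Put
$$h=\min\{\Theta,A\},\qquad \epsilon=\varepsilon(h),\qquad \psi(B)=\sum_kq_k\min\{\delta_kB,1\}^2.$$
Note that $\psi(B)\le B\,\varepsilon(B)$.

**Lemma A.4.** *There is $c_0>0$ such that, if $\epsilon A\le c_0$, then for all $m$,*
$$D_m\le C\epsilon(1+A_{mT})+C\psi(h)\mathbf 1\{mT>\tau\}.\tag{6}$$

*Proof. Step 1: tubes around the centralized run.* For $s\le t$ and $n\le\infty$,
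$$\frac{A_t}{A_s}\le\frac{\bar A_t}{\bar A_s},\qquad \eta\sum_{i<\min\{n,\tau\}}\bar A_i\le\frac{\bar A_n}\gamma,\qquad \eta\sum_{j=s+1}^t\frac{A_t}{A_j}\le\frac1\gamma\Big(1+\frac{A_t}{A_s}\Big).\tag{7}$$
The first inequality is immediate. The second telescopes, since $\gamma\eta A_i\le A_{i+1}-A_i$ for $i<\tau$. In the third, the terms with $j\le\tau$ telescope, since $\gamma\eta/A_j\le1/A_{j-1}-1/A_j$. For the remaining terms, $A_t/A_j=(1-\gamma\eta)^{t-j}$.

Let $r_*=\gamma/M$. For $t\le n$, define the convex set
$$\mathcal T_t^n=\{y\in W:\|y-x_t\|\le r_*\bar A_t/\bar A_n\}.$$
We have $\|D\Phi(y)\|=1-\eta\lambda_{\min}(\nabla^2\ell(y))$. On $\mathcal T_t^n$ this is at most
$$L_t^n=\begin{cases}1+\eta b(x_t)+\gamma\eta\bar A_t/\bar A_n,&t<\tau,\\1-\gamma\eta,&t\ge\tau.\end{cases}$$
By (7),
$$\prod_{i=s}^{t-1}L_i^n\le e\,A_t/A_s\qquad(s\le t\le n).\tag{8}$$

*Step 2: the error of one round.* Consider round $j$, from $s=(j-1)T$ to $n=jT$. Put $y_t=\Phi^{t-s}(w_{j-1})$ and $\xi_j=\|w_j-y_n\|$. Call the round *tame* if
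$$\|y_t-x_t\|\le\tfrac12r_*\bar A_t/A\qquad(s\le t\le n).$$

Write the iterate of client $k$ as $y_t+u_t$. Then $u_s=0$ and
$$u_{t+1}=\Phi(y_t+u_t)-\Phi(y_t)-\eta\Delta_k(y_t+u_t).$$
Define its linear part by $v_s=0$ and $v_{t+1}=D\Phi(y_t)v_t-\eta\Delta_k(y_t)$. The linear parts average to zero over the clients. Hence
$$\xi_j\le\sum_kq_k\|u_n^{(k)}-v_n^{(k)}\|.$$
Taylor's formula gives
$$\|u_{t+1}-v_{t+1}\|\le\|D\Phi(y_t)\|\,\|u_t-v_t\|+\eta\big(M\|u_t\|^2+\lambda\delta_k\|u_t\|\big).\tag{9}$$

*Short rounds, $\eta T\le1$.* Here $\|u_t\|\le e^\lambda G\delta_k\eta(t-s)$. So (9) gives $\|u_n-v_n\|\le C\eta^2T(T-1)\delta_k^2$. Since $\eta(T-1)\le\min\{h,1\}$ and $\delta_k\le2$,
$$\xi_j\le C\eta T\epsilon.\tag{10}$$

*Long rounds, $\eta T>1$.* Assume the round is tame, and put $B=\bar A_n/\bar A_s$. We have $\Theta\ge1/2$ and $(1+\eta\mu)^{T-1}=1+\mu\Theta$. Lemma A.2 and $B\le A$ therefore give $B\le Ch$. Let $c_1=\gamma r_*/(4eG)$.

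First suppose $\delta_kB\le c_1$. If the client has remained in the tubes $\mathcal T_i^n$ for $s\le i<t$, then (7) and (8) give
$$\|u_t\|\le\frac{2eG}{\gamma}\,\delta_k\frac{\bar A_t}{\bar A_s}\le\frac{r_*}2\frac{\bar A_t}{\bar A_n}.$$
By tameness, the client then lies in $\mathcal T_t^n$ too. So the estimate holds throughout the round. Substituting it into (9),
$$\|u_n-v_n\|\le C\delta_k^2\,\eta\sum_{i=s+1}^n\frac{A_n}{A_i}\Big(\frac{\bar A_i}{\bar A_s}\Big)^2\le C\delta_k^2B^2.$$
For the last inequality, a summand is at most $B^2\bar A_i/\bar A_n$ when $i\le\tau$, and it equals $B^2(1-\gamma\eta)^{n-i}$ when $i>\tau$.

Next suppose $\delta_kB>c_1$. Then $\min\{\delta_kB,1\}^2\ge c$ and $\delta_k\le C\min\{\delta_k,h\delta_k^2\}$. We use $\|u_n\|\le\operatorname{diam}W$ and, from (7) and (8), $\|v_n\|\le C\delta_k(1+A_n/A_s)$.

Summing over both kinds of client,
$$\xi_j\le C\epsilon\frac{A_n}{A_s}+C\psi(B),\qquad\text{where}\quad\psi(B)\le C\min\{B\epsilon,\psi(h)\}.\tag{11}$$

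*Step 3: accumulation.* Suppose rounds $1,\dots,m$ are tame. Then $D_j\le D_{j-1}\prod_tL_t^\infty+\xi_j$ for $j\le m$, where the product runs over round $j$. Unrolling this recursion and applying (8) once to each resulting product gives
$$D_m\le e\sum_{j=1}^m\frac{A_{mT}}{A_{jT}}\,\xi_j.$$

For short rounds, $A_{jT}\ge cA_t$ throughout round $j$. So (10) and (7) give
$$D_m\le C\epsilon\,\eta\sum_{t=1}^{mT}A_{mT}/A_t\le C\epsilon(1+A_{mT}).$$

For long rounds, we use (11) in three cases.

- If $jT\le\tau$, round $j$ contributes at most $C\epsilon A_{mT}/A_{(j-1)T}\le C\epsilon A_{mT}e^{-\gamma(j-1)/2}$.
- If $(j-1)T\ge\tau$, then $B=1$, and it contributes at most $C\epsilon e^{-\gamma(m-j)}$.
- At most one round has $(j-1)T<\tau<jT$. It has $A_{(j-1)T}\ge1$ and $A_{mT}\le A_{jT}$, so it contributes at most $C\epsilon A_{mT}+C\psi(h)$.

Summation proves (6) for this $m$.

*Step 4: all rounds are tame.* The first round is tame because $y_t=x_t$. Suppose the first $m$ rounds are tame. Then (6) and $\psi(h)\le A\epsilon$ give $D_m\le C\epsilon\bar A_{mT}$. In round $m+1$, as long as the earlier points $y_i$ lie in $\mathcal T_i^\infty$,
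$$\|y_t-x_t\|\le e\frac{A_t}{A_{mT}}D_m\le eC\epsilon\bar A_t\le eCc_0\frac{\bar A_t}A.$$
Choose $c_0=r_*/(2eC)$. Induction on $t$ shows that round $m+1$ is tame. ∎

#### Completion of the proof

If $\epsilon A\le c_0$, Lemma A.4 gives $\sup_mD_m\le C\epsilon A$. Otherwise $D_m\le\operatorname{diam}W\le C\epsilon A$. Together with Lemma A.2, this proves (a).

Assume (H3). The tail bound in (b) is Lemma A.3. It implies that, for every $r>0$,
$$\mathbb E\min\{A,r\}^2=\int_0^r2R\Pr(A>R)\,dR\le Cr.$$
Therefore
$$\mathbb E\psi(h)=\sum_{k:\,\delta_k>0}q_k\delta_k^2\,\mathbb E\min\{A,\Theta,1/\delta_k\}^2\le C\varepsilon(\Theta).$$
Since $\epsilon\le\varepsilon(\Theta)$, Lemmas A.3 and A.4 give
$$\mathbb ED_m\le C\varepsilon(\Theta)(1+\mathbb EA_{mT})+C\,\mathbb E\psi(h)+C\Pr\big(\varepsilon(\Theta)A>c_0\big)\le C\varepsilon(\Theta).$$
This is (3). ∎

### A.3 Proof of Proposition 3.5

**(i)** Take $W=[-3,3]$ and
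$$\ell(w)=\frac{w^4}4-\frac{w^3}3-\frac{w^2}2,\qquad \ell_\pm(w)=\ell(w)\mp\Big(w+\frac{w^2}2\Big).$$
The minima are $(1\pm\sqrt5)/2$, and the only saddle is $0$, with $\mu=1$. Hypotheses (H1) and (H2) hold, and (H3) is automatic in dimension one. Put $a=1+\eta$, so that $\Theta=a^{T-1}-1$. For small $\eta$, the map $\Phi$ is increasing, and every centralized run from $w_0<0$ converges to $(1-\sqrt5)/2<-1/2$.

Write the two client iterates as $y_t\pm\sigma_t$. One step gives
$$\begin{aligned}y^+&=y\,[a+\eta(y-y^2-3\sigma^2)]+\eta(\sigma^2+\delta\sigma),\\ \sigma^+&=\sigma\,[a+\eta(2y-3y^2-\sigma^2)]+\eta\delta(1+y).\end{aligned}$$
Synchronization resets $\sigma$ to $0$. For small $\eta$, both brackets are positive. So the quadrant $\{y\ge0,\sigma\ge0\}$ is invariant. It suffices to show that the run enters this quadrant whenever $-c\min\{\delta,\Theta\delta^2\}<w_0<0$.

Let $-\delta\le w_0<0$, and suppose the run never enters it. Let $n$ be the largest integer with $\delta a^n\le1/12$. Since $\delta\le10^{-3}$, we have $\eta n\ge2$. Induction gives
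$$-\delta a^t\le y_t<0,\qquad 0\le\sigma_t\le\delta(a^t-1)\qquad(t\le n+1).$$

For $t<n$, the second bracket is at least $a(1-6\eta\delta a^t)$. Also $\sum_{t<n}6\eta\delta a^t\le1/2$ and $1+y_t\ge11/12$. Writing $j(t)=t\bmod T$, we get
$$\sigma_t\ge\frac\delta3\,(a^{j(t)}-1)\qquad(t\le n).$$
The first bracket is at most $a$, so $y_{t+1}\ge ay_t+\eta(\sigma_t^2+\delta\sigma_t)$. As $y_{n+1}<0$,
$$|w_0|>\frac{\delta^2}{9a}\,\Sigma,\qquad \Sigma=\eta\sum_{t=0}^na^{j(t)-t}\,(a^{j(t)}-1).$$

If $\eta T\le1$, each of the first $\lfloor2/(\eta T)\rfloor$ rounds contributes at least $e^{-2}\eta^2T(T-1)/2$ to $\Sigma$. Hence $\Sigma\ge c\eta(T-1)\ge c\Theta/2$.

If $\eta T>1$, put $n'=\min\{n,T-1\}$, so that $\eta n'\ge1/2$. For $n'/2\le t\le n'$ we have $a^t-1\ge a^t/5$. Summing these terms gives $\Sigma\ge ca^{n'}\ge c'\min\{\Theta,1/\delta\}$.

In both cases $|w_0|>c\min\{\delta,\Theta\delta^2\}$ for an absolute $c>0$, as required.

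**(ii)** Choose $\beta\ge\max\{1,16/\alpha\}$. For $w=(u,v)\in\mathbb R^2$, put
$$\ell=\frac{u^4}4-\frac{u^2}2+\frac\beta2(1-2u^2)v^2+2\beta^2v^4,\qquad \ell_\pm=\ell\mp\Big(v+\frac{v^2}2\Big).$$
The quartic part is $(u^2/2-\beta v^2)^2+\beta^2v^4$, so (H1) holds on a large ball. The critical points are the saddles $(0,0)$ and $(\pm1,0)$, and four minima with $u^2=3/2$ and $\beta v^2=1/4$. Their Hessian determinants are $-\beta$, $-2\beta$ and $6\beta$, respectively. Thus (H2) holds.

For small $\eta$, centralized descent preserves the sign of $v$. By Lemma A.2, almost every run with $v_0<0$ converges to a minimum with $v=-1/(2\sqrt\beta)$.

Let $\sigma=\eta\delta(1+v)$. Since $\nabla\ell$ is cubic, for $T=2$ we have exactly
$$\Psi(w)=\Phi^2(w)-\tfrac12\eta\sigma^2\,\partial_v^2\nabla\ell(\Phi(w))+(0,\eta\delta\sigma),\qquad \partial_v^2\nabla\ell=(-4\beta u,\ 48\beta^2v).$$
Uniformly on $W$ and in $\delta$, one round is therefore
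$$\begin{aligned}u^+&=u\,[1+2\eta(1-u^2+2\beta v^2)+O(\eta^2)],\\ v^+&=v\,[1-2\eta\beta(1-2u^2+8\beta v^2)+O(\eta^2)]+\eta^2\delta^2.\end{aligned}$$
For small $\eta$, both brackets are positive, so $\{v\ge0\}$ is invariant. On the box $|u|\le1/2$, $\beta v^2\le1/4$, they are at most $e^{4\eta}$ and $e^{-\eta\beta/2}$, respectively.

Let $m_0=\lceil\frac4{\eta\beta}\log\frac1{\eta\delta}\rceil$. Start with $|u_0|\le\frac12e^{-4\eta m_0}$ and $-1/(2\sqrt\beta)\le v_0<0$. If $v_0,\dots,v_{m_0-1}$ are all negative, these iterates stay in the box, and
$$v_{m_0}\ge-e^{-\eta\beta m_0/2}+\eta^2\delta^2\ge0.$$
So FedAvg reaches $\{v\ge0\}$ in every case. Hence $\liminf_mD_m\ge1/(2\sqrt\beta)$ with probability at least $c(\eta\delta)^{16/\beta}$. Fatou's lemma proves (ii).

**(iii)** Take $W=[-3,3]$, $\ell=w^4/4-w^3/3$ and $\ell_\pm=\ell\mp(w+w^2/2)$. Then (H1) holds. For small $\eta$, both $\Phi$ and $\Psi$ are increasing, and centralized runs from negative points remain negative. With $\sigma=\eta\delta(1+w)$ and $T=2$,
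$$\Psi(w)=\Phi^2(w)+\eta\sigma\big[\delta+\sigma(1-3\Phi(w))\big].$$
On $[-1/2,1]$ we have $w\le\Phi(w)\le1$ and $0<\sigma\le2\eta\delta$. So $\Psi(w)>w$ there when $\eta<1/4$. Every federated run from $[-1/2,0)$ thus eventually exceeds $1$ and stays above $1$. This interval has probability $1/12$, and Fatou's lemma proves (iii). ∎
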